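# Log-concave priors, dependence and minimax risk in wavelet estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how well a log-concave prior can perform in the Gaussian sequence model, in any finite dimension and under squared error loss, when its coefficients may be arbitrarily dependent. To every log-concave prior we associate a prior with independent Laplace coefficients whose maximum risk is larger by at most a universal factor. The comparison holds simultaneously over all classes that are closed under sign changes and shrinkage of individual coefficients, and it covers the posterior distribution, its mean and its coordinatewise median. It gives a formula for the best attainable risk, up to universal constants, in which only the marginal distributions of the coefficients appear. For compact symmetric convex classes with no preferred basis, we give an entropy formula for the best risk of the posterior distribution, up to logarithmic factors. This applies to the class itself when its symmetry group acts irreducibly, and in general to the least favourable orthogonal projection of the class. As an application we find the best rates on sparse wavelet classes, and show that knowing that the non-zero coefficients lie on a tree does not improve them.

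*Keywords*: Besov spaces; Dependent priors; Log-concave measures; Metric entropy; Minimax risk; Posterior median; Wavelet transform

## 1. Introduction

Suppose that a function is observed at $n$ equally spaced points, with independent standard normal errors. An orthogonal wavelet transform turns the data into

$$Y=\theta+Z,\qquad \theta\in\mathbb R^N,\quad Z\sim N(0,I),\tag{1}$$

where $N=n$ and $\theta_{jk}$ is approximately $\sqrt n$ times the wavelet coefficient $w_{jk}$. We study model (1) for arbitrary finite $N$.

Abramovich, Sapatinas and Silverman (1998) gave the coefficients independent priors, each a mixture of a normal distribution and an atom at 0. They showed that the posterior median is a thresholding rule, and they related the hyperparameters to Besov regularity. They also observed that a random piecewise polynomial has the same sparsity and variance at each level as one of their priors, although its coefficients are dependent. They ended by asking what would follow from allowing dependence, as in the tree models of Crouse *et al.* (1998).

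Much later work uses log-concave priors, which lead to convex computations. Examples are Gaussian processes, the Besov priors of Lassas *et al.* (2009), total variation priors, and priors built from group or tree-structured norms. Dependence is easy to introduce in this family. We ask what it achieves, and more generally what the best log-concave prior achieves on a given class of signals.

The corresponding question for linear methods has a classical answer. On solid orthosymmetric classes nothing is lost by using diagonal rules, and the risk depends only on the quadratic convex hull of the class (Donoho *et al.*, 1990; Donoho and Johnstone, 1998). Agapiou and Wang (2024) used linear minimax theory to obtain lower bounds for all Gaussian priors over Besov balls.

Beyond the Gaussian case, the closest results concern particular families of independent priors. Castillo *et al.* (2015) showed that the posterior associated with the lasso contracts too slowly. Agapiou *et al.* (2021) and Agapiou and Savva (2024) obtained rates for $p$-exponential series priors. Dolera *et al.* (2024) found the exact rates of rescaled Besov–Laplace priors, and showed that this two-parameter family is suboptimal on rough Besov balls.

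We prove two kinds of result for the whole log-concave family.

* On classes closed under coordinatewise shrinkage and sign changes, independent Laplace priors are optimal up to a universal constant. The best risk depends only on the marginal distributions that the class allows.
* On symmetric convex classes, the best posterior risk is governed by a product of dimension and metric entropy. This is exact up to logarithms for irreducibly symmetric classes, and for the least favourable projection of a general class.

Section 2 defines the priors and risks. Sections 3 and 4 state the two kinds of result, and Section 5 applies the first to wavelet classes. Section 6 contains concluding remarks. The proofs are in Appendix A.

## 2. Log-concave priors

### 2.1. Priors and risks

A *log-concave prior* is a non-zero measure $\Pi$ with density $e^{-V}$ on an affine subspace of $\mathbb R^N$, where $V$ is convex and may take the value $+\infty$. Improper priors and point masses are allowed. The posterior

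$$\Pi_y(dx)\propto \exp(-\|y-x\|^2/2)\,\Pi(dx)$$

is always proper. Write $m(y)$ for its mean, $\Sigma(y)$ for its covariance matrix and $\operatorname{med}(y)$ for the vector of its marginal medians. We consider three risks, and attach an index $\kappa$ to each.

| Procedure | Risk $R(\Pi,\theta)$ | $\kappa$ |
|---|---|---|
| Posterior distribution | $E_\theta\int\Vert x-\theta\Vert^2\,\Pi_Y(dx)$ | 1 |
| Posterior mean | $E_\theta\Vert m(Y)-\theta\Vert^2$ | 2 |
| Posterior median | $E_\theta\Vert\operatorname{med}(Y)-\theta\Vert^2$ | 2 |

The *log-concave minimax risk* of a class $\Theta$ is

$$\mathcal R(\Theta)=\inf_{\Pi\ \text{log-concave}}\ \sup_{\theta\in\Theta}R(\Pi,\theta).$$

The prior may depend on $\Theta$ in any way, but not on the data.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. In the applications of Section 5, the constants may also depend on the parameters of the class.

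### 2.2. Solid classes and Laplace priors

For $\theta\in\mathbb R^N$ define the box $[\theta]=\{\theta':|\theta_i'|\le|\theta_i|\text{ for all }i\}$. A non-empty class is *solid* if it contains $[\theta]$ whenever it contains $\theta$. It need not be convex or bounded. Besov and Triebel sequence balls are solid. So are classes defined by requiring the support to lie in one of a given family of trees or unions of blocks.

For $\lambda\in[1,\infty]^N$, let $\Pi^\lambda$ be the prior with independent coordinates of density $\frac12\lambda_i e^{-\lambda_i|x|}$. The value $\lambda_i=\infty$ means a point mass at 0. Define

$$B_\kappa(\lambda,\theta)=\sum_{i=1}^N\left\{\min(\theta_i^2,\lambda_i^2)+\lambda_i^{-2\kappa}\right\}.$$

## 3. The effect of dependence

### 3.1. Reduction to independent priors

Given a log-concave prior $\Pi$, put

$$\lambda_i=\{E\,\Sigma_{ii}(Z)\}^{-1/2}\in[1,\infty].\tag{2}$$

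Thus $\lambda_i^{-2}$ is the expected posterior variance of the $i$th coefficient when there is no signal.

**Theorem 1.** *Let $\Pi$ be any log-concave prior on $\mathbb R^N$ and define $\lambda$ by equation (2). For each of the three risks and every $\theta\in\mathbb R^N$,*

$$c\,R(\Pi^\lambda,\theta)\ \le\ B_\kappa(\lambda,\theta)\ \le\ C\sup_{\theta'\in[\theta]}R(\Pi,\theta').\tag{3}$$

*The first inequality holds for every $\lambda\in[1,\infty]^N$. In particular, for every solid class $\Theta$,*

$$\sup_{\theta\in\Theta}R(\Pi^\lambda,\theta)\le C\sup_{\theta\in\Theta}R(\Pi,\theta).$$

*Remark 1.* The same Laplace prior serves for all solid classes and all three risks. No symmetry of $\Pi$ is assumed, and the coordinates may refer to any orthonormal basis. A comparison at a single $\theta$ is impossible, since $\Pi$ could be the point mass at $\theta$.

The difficulty is that, under a dependent prior, a signal in some coordinates can widen the posterior in others. We must find one point of the box at which the biases of all the coordinates add up. The reverse Santaló inequality supplies such a point.

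### 3.2. A formula in terms of marginal distributions

For a distribution $F$ on the line, let

$$\phi_\kappa(F)=\min_{1\le\lambda\le\infty}\left\{\lambda^{-2\kappa}+\int\min(t^2,\lambda^2)\,F(dt)\right\}.$$

**Theorem 2.** *For every solid $\Theta\subset\mathbb R^N$ and each of the three risks,*

$$\mathcal R(\Theta)\ \asymp\ \inf_\lambda\sup_{\theta\in\Theta}B_\kappa(\lambda,\theta)\ \asymp\ \sup_Q\sum_{i=1}^N\phi_\kappa(Q_i),\tag{4}$$

*where $Q$ ranges over finitely supported distributions on $\Theta$ and $Q_i$ is the $i$th marginal of $Q$.*

The linear theory has a formula of the same shape, in which each marginal enters through its second moment. Log-concave priors can use more of each marginal distribution. The joint distribution, however, does not appear in expression (4). Two solid classes that allow the same systems of marginals have the same log-concave minimax risk, up to a universal constant.

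If $F$ puts mass $\pi$ at $a$ and mass $1-\pi$ at 0, then

$$\phi_\kappa(F)\asymp\min\{\pi a^2,\ \pi^{\kappa/(\kappa+1)}\}.\tag{5}$$

For the upper bound, take $\lambda=\infty$ or $\lambda^2=\pi^{-1/(\kappa+1)}$. For the lower bound, either $\lambda\ge|a|$, or we may use $\lambda^{-2\kappa}+\pi\lambda^2\ge\pi^{\kappa/(\kappa+1)}$. A large coefficient that is present with small probability $\pi$ therefore costs $\pi^{1/2}$ or $\pi^{2/3}$. Thresholding costs at most a multiple of $\pi\log(e/\pi)$.

## 4. Classes with no preferred basis

In this section $\mathcal R$ refers to the risk of the posterior distribution.

Let $H(A,\delta)$ be the logarithm of the least number of closed balls of radius $\delta$ that cover $A$. For a subspace $W$, let $\Theta_W$ be the orthogonal projection of $\Theta$ onto $W$. The risk $\mathcal R(\Theta_W)$ is computed for model (1) within $W$. This model arises when the directions orthogonal to $W$ are discarded, for example because they are confounded with nuisance parameters. With $d=\dim W$, define

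$$G(\Theta,W)=1+\sup_{\delta>0}\min\left[\delta^2,\ d,\ \{d\,\delta^2H(\Theta_W,\delta)\}^{1/3}\right].$$

**Theorem 3.** *Let $\Theta\subset\mathbb R^N$ be compact and convex, with $\Theta=-\Theta$. Put $L=\log(3+N+\operatorname{diam}\Theta)$, and let $\approx$ denote equality up to a factor $CL^C$.*

(a) *We have*

$$1+\sup_V\mathcal R(\Theta_V)\ \approx\ \inf\sum_jG(\Theta,W_j),$$

*where the supremum is over subspaces $V$, and the infimum is over orthogonal decompositions $\mathbb R^N=\bigoplus_jW_j$.*

(b) *If the orthogonal maps preserving $\Theta$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^N$, then*

$$1+\mathcal R(\Theta)\ \approx\ G(\Theta,\mathbb R^N).$$

For unrestricted estimators, the minimax radius $r$ is governed by the balance $r^2=H(\Theta,r)$ (Yang and Barron, 1999). Apart from logarithms, part (b) says that a log-concave posterior can reach a radius $r<\sqrt N$ exactly when

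$$N\delta^2H(\Theta,\delta)\le r^6\qquad\text{for all }\delta\ge r.$$

At $\delta=r$, the entropy has been replaced by its geometric mean with the dimension.

The subspaces in part (a) play the role of resolution levels adapted to $\Theta$. The prior that attains the bound is independent across these levels. On each level it is either flat or has density proportional to

$$\exp\{-\operatorname{dist}(x,U)^2/2\tau^2\},\tag{6}$$

where $U$ is the convex hull of a finite net of the projected class.

*Remark 2.* Some logarithmic factor is unavoidable. For the $\ell^1$-ball of radius $\sqrt N$, Theorem 2 with $\lambda_i=N^{1/6}$ gives $\mathcal R\le CN^{2/3}$. Taking $\delta=\sqrt N/2$ gives $G\ge cN^{2/3}(\log N)^{1/3}$.

## 5. Applications and comparisons

We now take $\theta_{jk}=\sqrt n\,w_{jk}$ for $0\le j<J$ and $0\le k<2^j$, and divide risks by $n$ to return to the scale of the function. The resulting minimax risk is denoted by $\mathcal R_n$. The regression model has $2^J=n$, and larger $J$ corresponds to the white noise model truncated at a finer level.

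### 5.1. Sparse coefficients, with and without a tree

In the prior of Abramovich *et al.* (1998), about $2^{(1-\beta)j}$ coefficients at level $j$ are non-zero, and they have size about $2^{-\alpha j/2}$. Let $0<\beta\le1$ and $\alpha+\beta>1$, and put $K_j=\lceil2^{(1-\beta)j}\rceil$. We compare two classes.

* The *sparse class* consists of the arrays with $|w_{jk}|\le2^{-\alpha j/2}$ and at most $K_j$ non-zero entries at each level $j$.
* The *tree class* requires in addition that the support lie in a rooted subtree of the dyadic tree having at most $K_j$ nodes at each level $j$.

For $\beta=1$ the subtree is a single branch, which mimics the coefficients of an isolated singularity.

**Corollary 1.** *For both classes and each of the three risks,*

$$\mathcal R_n\asymp\sum_{j<J}\min\left\{2^{-j(\alpha+\beta-1)},\ n^{-1}2^{j\{1-\beta\kappa/(\kappa+1)\}}\right\}.$$

*If $2^{\alpha J}\ge n$, then $\mathcal R_n\asymp n^{-(\alpha+\beta-1)/\{\alpha+\beta/(\kappa+1)\}}$.*

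For comparison, apply soft thresholding at $\sqrt{2\log(2^j/K_j)}$ on the levels with $2^{\alpha j}\le n$, and discard the other levels. The risk bound of Donoho and Johnstone (1994) gives the rate $n^{-(\alpha+\beta-1)/\alpha}$ to within a factor $(\log n)^2$. Table 1 compares the exponents. Its third column is the default choice of Abramovich *et al.* (1998), and its last column corresponds to a jump.

**Table 1.** Exponents of $1/n$ when $2^{\alpha J}\ge n$

| Method | General | $\alpha=\frac12,\ \beta=1$ | $\alpha=\beta=1$ |
|---|---|---|---|
| Best log-concave posterior | $\frac{\alpha+\beta-1}{\alpha+\beta/2}$ | $1/2$ | $2/3$ |
| Best log-concave mean or median | $\frac{\alpha+\beta-1}{\alpha+\beta/3}$ | $3/5$ | $3/4$ |
| Soft thresholding, up to logarithms | $\frac{\alpha+\beta-1}{\alpha}$ | $1$ | $1$ |

On these classes a posterior median can match thresholding only if the prior is not log-concave, whatever dependence it contains.

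### 5.2. Besov balls

Let $0<p<2$, $0<q\le\infty$ and $s'=s+\frac12-\frac1p>0$. Consider the class on which the sequence $(2^{js'}\|w_{j\cdot}\|_p)_j$ has $\ell^q$-norm at most 1.

**Corollary 2.** *If $s\ne(1+\kappa)s'$ and $2^{2s'J}\ge n$, then*

$$\mathcal R_n\asymp n^{-2t/(2t+1)},\qquad t=\min\{s,(1+\kappa)s'\}.$$

The unrestricted minimax rate has $t=s$, and the linear minimax rate has $t=s'$ (Donoho and Johnstone, 1998). Log-concave posteriors reach $\min(s,2s')$, and their means and medians reach $\min(s,3s')$. For $p=1$, the transition for the posterior is at $s=1$. The limitation that Dolera *et al.* (2024) found for rescaled Besov–Laplace priors is therefore shared by all log-concave priors.

## 6. Concluding remarks

For log-concave priors and solid classes, the question about dependence has a complete answer up to constants. Dependence can reduce the maximum squared error risk by at most a universal factor. A gain in rate from trees or blocks requires a prior that is not log-concave, or a different summary such as the posterior mode.

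Our results concern squared error, and we make no claim for weighted $L^1$-losses. Hierarchical mixtures of log-concave priors, and priors chosen from the data, are not covered. Theorem 3 treats only the posterior distribution. Outside the setting of its part (b), it does not assert that the class itself is as difficult as its least favourable projection.

## Appendix A: Theoretical details

### A.1. Known results used

We write KL for relative entropy, $W_2$ for the quadratic Wasserstein distance and $\mathbb B$ for the Euclidean unit ball.

**(F1)** Linear images, convolutions and exponential tilts of log-concave probability measures are log-concave. Such a measure satisfies $\nu\{(1-t)A+tA'\}\ge\nu(A)^{1-t}\nu(A')^t$ for closed convex sets $A,A'$ and $0\le t\le1$ (Borell, 1975).

**(F2)** Every posterior satisfies $\Sigma(y)\le I$ (Brascamp and Lieb, 1976) and $W_2^2(\nu,\Pi_y)\le2\,\mathrm{KL}(\nu\|\Pi_y)$ (Bobkov and Ledoux, 2000). The function

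$$\Lambda_y(u)=\log\int e^{\langle u,x-m(y)\rangle}\,\Pi_y(dx)=\mathrm{KL}(\Pi_y\|\Pi_{y+u})$$

has gradient $m(y+u)-m(y)$ and Hessian $\Sigma(y+u)$. Hence $0\le\Lambda_y(u)\le\|u\|^2/2$ and $\mathrm{KL}(\Pi_{y+u}\|\Pi_y)\le\|u\|^2/2$. Both $m(y)$ and $y-m(y)$ are 1-Lipschitz.

**(F3)** If $X$ has a log-concave density $f$ on the line, with median $a$ and standard deviation $\tau$, then $f(a)\asymp1/\tau$ and $E|X-a|\asymp\tau$. Also $\log Ee^{t(X-EX)}\le C\tau^2t^2$ for $|t|\le c/\tau$. See, for example, Bobkov (1999).

**(F4)** There is a universal $b\in(0,1)$ such that every convex $V$ on $\mathbb R^k$ with $\int e^{-V}=1$ satisfies $\int e^{-V^*}\ge b^k$, where $V^*$ is the Legendre transform. This is the functional reverse Santaló inequality (Klartag and Milman, 2005), in the form given by Fradelizi and Meyer (2008).

**(F5)** There is $\ell$ with $1\le\ell\le C\{\log(3+N)\}^C$ such that $E\|X\|_*\le\ell\,E\|X'\|_*$ for every seminorm $\|\cdot\|_*$. Here $X$ is any centred log-concave vector of dimension at most $N$, and $X'$ is centred Gaussian with the same covariance. This combines Eldan and Lehec (2014) with the thin shell bound of Klartag and Lehec (2022).

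**(F6)** For compact convex $U\subset\mathbb R^d$, let $w(U)=E\sup_{u\in U}\langle Z,u\rangle$. Then

$$\int e^{-\operatorname{dist}(x,U)^2/2\tau^2}\,dx\le(2\pi\tau^2)^{d/2}e^{w(U)/\tau}$$

(McMullen, 1991; Vitale, 1996).

We also use Gaussian concentration, and the fact that the expected maximum of $k$ centred variables that are sub-Gaussian with variance factor 1 is at most $\sqrt{2\log k}$.

One consequence of (F3) is needed twice. As $y_i$ varies, the marginal posterior of $x_i$ is an exponential family. Let $f$ be its density and $a$ its median. Differentiating $\int_{-\infty}^af=\frac12$ gives $\partial a/\partial y_i=E|x_i-a|/\{2f(a)\}$. Therefore

$$\partial_im_i(y)=\Sigma_{ii}(y),\qquad\partial_i\operatorname{med}_i(y)\asymp\Sigma_{ii}(y),\qquad|\operatorname{med}_i(y)-m_i(y)|\le1.\tag{7}$$

These statements are trivial when the marginal is a point mass.

### A.2. Large tilts with a small Laplace transform

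The use of the reverse Santaló inequality together with the logarithmic Laplace transform goes back to Klartag (2006). Here we need the tilt to lie in a cube.

**Lemma 1.** *There are universal constants $c_0,C_0>0$ with the following property. If $\nu$ is a log-concave probability measure on $\mathbb R^k$ and $\nu(\|x\|_1\le4k)\ge e^{-2k}$, then some $u\in[-\frac12,\frac12]^k$ satisfies*

$$\|u\|^2\ge c_0k,\qquad\log\int e^{\langle u,x\rangle}\,d\nu\le C_0k.$$

*Proof.* Let $e^{-V}$ be the convolution of $\nu$ with the density $2^{-k}e^{-\|x\|_1}$. Then $V$ is convex and 1-Lipschitz for the $\ell^1$-norm, and $V(0)\le7k$. Hence $V^*=\infty$ outside $[-1,1]^k$, and $V^*\ge-7k$ everywhere.

Let $A=\{v:V^*(v)\le k\log(4/b)\}$. The complement of $A$ contributes at most $2^k(b/4)^k\le b^k/2$ to $\int e^{-V^*}$. By (F4),

$$\operatorname{vol}(A)\ge\tfrac12b^ke^{-7k}\ge(be^{-7}/2)^k.$$

A ball of radius $a\sqrt k$ has volume less than $(5a)^k$. So $A$ contains a point $v$ with $\|v\|\ge be^{-7}\sqrt k/10$. Put $u=v/2$.

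Convexity gives $V(x/2)\le\{V(x)+V(0)\}/2$, so that $\int e^{-V/2}\le2^ke^{7k/2}$. Since $\langle v,x\rangle\le V(x)+V^*(v)$,

$$\int e^{\langle u,x\rangle-V(x)}\,dx\le e^{V^*(v)/2}\int e^{-V/2}\le e^{C_0k}.$$

Convolution with a symmetric density can only increase the Laplace transform, so the same bound holds for $\nu$. ∎

To handle coefficients of unequal sizes, we need the lower bound on every initial segment of the coordinates.

**Lemma 2.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^k$ with $\int|x_i|\,d\mu\le1$ for all $i$. Then some $u\in[-\frac12,\frac12]^k$ satisfies*

$$\sum_{i\le l}u_i^2\ge cl\quad(1\le l\le k),\qquad\log\int e^{\langle u,x\rangle}\,d\mu\le C_0k.$$

*Proof.* Fix an integer $D\ge C_0+3$. Divide the coordinates into consecutive blocks of sizes $1,D,D^2,\ldots$, and set $u=0$ on any incomplete final block. We choose $u$ one block at a time.

Suppose that $u$ has been chosen on the first $K$ coordinates and is 0 elsewhere, and that $\log\int e^{\langle u,x\rangle}d\mu\le C_0K$. The next block $I$ has size $k'\ge(D-1)K$. By Markov's inequality,

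$$\mu\left(\|x_I\|_1\le4k',\ |\langle u,x\rangle|\le2K\right)\ge\tfrac12.$$

Let $\nu$ be the law of $x_I$ under the probability measure proportional to $e^{\langle u,x\rangle}\mu(dx)$. Then

$$\nu(\|x_I\|_1\le4k')\ge\tfrac12e^{-(2+C_0)K}\ge e^{-2k'}.$$

Choose $u$ on $I$ by applying Lemma 1 to $\nu$. The logarithmic Laplace transform of $\mu$ increases by at most $C_0k'$, so the induction continues.

The complete blocks within $\{1,\ldots,l\}$ contain at least $l/D$ coordinates. Hence $\sum_{i\le l}u_i^2\ge c_0l/D$. ∎

### A.3. Proof of Theorem 1

We first prove the second inequality in expression (3). Let $r^2=\sup_{\theta'\in[\theta]}R(\Pi,\theta')$.

*Step 1: the risk at the origin.* For the posterior distribution, $R(\Pi,0)\ge\sum_iE\Sigma_{ii}(Z)=\sum_i\lambda_i^{-2}$. If $T$ is the posterior mean or median, Gaussian integration by parts and expression (7) give

$$ET_i(Z)^2\ge\{EZ_iT_i(Z)\}^2=\{E\partial_iT_i(Z)\}^2\ge c\lambda_i^{-4}.$$

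In all three cases, $\sum_i\lambda_i^{-2\kappa}\le Cr^2$.

*Step 2: small coefficients.* Give the coordinates independent random signs and the absolute values $\min(|\theta_i|,1)$. The Bayes risk of this distribution is a lower bound for any procedure, including a draw from the posterior. So

$$\sum_i\min(\theta_i^2,1)\le Cr^2.$$

Let $S=\{i:|\theta_i|>1\}$ and $k=|S|$, so that $k\le Cr^2$. Put $M_i=\min(|\theta_i|,\lambda_i)\ge1$ on $S$, and $M_i=0$ elsewhere. It remains to show that $\|M\|\le Cr$, and we may assume that $k\ge1$.

For $t\in[M]$ let $F(t,z)=\|\{m(t+z)-t\}_S\|$. By Jensen's inequality for the posterior distribution, and by expression (7) for the median, in all three cases

$$EF(t,Z)\le r+\sqrt k.\tag{8}$$

*Step 3: a point of large bias for each value of the noise.* Fix $z$, and let $S(z)=\{i\in S:M_i^2\Sigma_{ii}(z)\le4\}$. Order $S(z)$ by decreasing $M_i$. Apply Lemma 2 to the law under $\Pi_z$ of the variables $M_i\{x_i-m_i(z)\}/2$, $i\in S(z)$.

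Set $t_i=M_iu_i/4$ on $S(z)$ and $t_i=0$ elsewhere. Then $t\in[M]$ and $\Lambda_z(2t)\le C_0k$. Summation by parts gives

$$\|t\|^2\ge c\sum_{i\in S(z)}M_i^2.$$

Since $\Lambda_z$ is convex and non-negative,

$$\langle t,m(z+t)-m(z)\rangle\le\Lambda_z(2t)-\Lambda_z(t)\le C_0k.$$

It follows that $\|t\|^2-C_0k\le\|M\|\{F(t,z)+F(0,z)\}$.

By equation (2) and Markov's inequality, each $i\in S$ belongs to $S(Z)$ with probability at least $\frac34$. Taking expectations and using $\|M\|\ge\sqrt k$, we obtain

$$E\sup_{t\in[M]}F(t,Z)\ge c_1\|M\|-C\sqrt k,\tag{9}$$

where $c_1>0$ is universal.

*Step 4: removing the dependence on the noise.* The function $F$ is 1-Lipschitz in each argument. The box $[M]$ has an $\epsilon\|M\|$-net of $\lceil1/\epsilon\rceil^k$ points. Gaussian concentration and inequality (8) give

$$E\sup_{t\in[M]}F(t,Z)\le\epsilon\|M\|+r+\sqrt k+\sqrt{2k\log\lceil1/\epsilon\rceil}.$$

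Take $\epsilon=c_1/2$ and compare with inequality (9). This gives $\|M\|\le C(r+\sqrt k)\le Cr$, as required.

*Step 5: the Laplace prior.* For the first inequality in expression (3), it suffices to consider one coordinate with $1\le\lambda<\infty$.

By monotonicity of likelihood ratios, the posterior lies stochastically between $N(y-\lambda,1)$ and $N(y+\lambda,1)$. All three risks are therefore at most $C\lambda^2$. This settles the case $|\theta|\ge\lambda/4$.

If $|y|\le\lambda/2$, the function $\exp(yx-x^2/2-\lambda|x|)$ is at most $e^{-\lambda|x|/2}$ everywhere and at least $e^{-2}$ on $|x|\le1/\lambda$. Thus $\int x^2d\Pi_y\le C\lambda^{-2}$. By expression (7) and symmetry, the mean and median are at most $C|y|\lambda^{-2}$ in absolute value.

If $|y|>\lambda/2$, then by (F2) the mean, the median and $(\int x^2d\Pi_y)^{1/2}$ are all at most $|y|+1\le3|y|$ in absolute value.

Now let $|\theta|<\lambda/4$. On the event $|Y|>\lambda/2$ we have $|Z|>\lambda/4$, and so $|Y|\le2|Z|\le32|Z|^3\lambda^{-2}$. For the mean or median $T$, we conclude that

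$$|T(Y)|\le C\left\{|\theta|+\frac{|Z|+|Z|^3}{\lambda^2}\right\},\qquad\left(\int x^2\,d\Pi_Y\right)^{1/2}\le C\left(\frac1\lambda+\frac{|Z|^3}{\lambda^2}\right).$$

Each risk is therefore at most $C(\theta^2+\lambda^{-2\kappa})$. ∎

### A.4. Proof of Theorem 2

The first equivalence follows from Theorem 1. The last expression in (4) equals $\sup_Q\min_\lambda E_QB_\kappa(\lambda,\theta)$, so it is at most the middle expression. Call it $v$, and suppose that it is finite.

The function $B_\kappa(\cdot,\theta)$ is continuous on the compact space $[1,\infty]^N$. By the minimax theorem (Fan, 1953), there is a random $\lambda$ with $EB_\kappa(\lambda,\theta)\le v$ for all $\theta\in\Theta$.

Define $\bar\lambda_i$ by $\bar\lambda_i^{-2\kappa}=E\lambda_i^{-2\kappa}$. Markov's inequality gives $P(\lambda_i^2\ge\bar\lambda_i^2/2)\ge\frac12$. Hence $\min(\theta_i^2,\bar\lambda_i^2)\le4E\min(\theta_i^2,\lambda_i^2)$, and $B_\kappa(\bar\lambda,\theta)\le4v$ on $\Theta$. ∎

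### A.5. The upper bounds in Theorem 3

We start from a variational bound of a standard kind (Zhang, 2006). Let $\Pi$ be a probability measure, and let $\Lambda(z)=\log\int e^{\langle z,x\rangle}d\Pi$. The posterior minimizes

$$\mathrm{KL}(\nu\|\Pi)+\int\left(\tfrac12\|x-\theta\|^2-\langle Z,x\rangle\right)d\nu$$

over probability measures $\nu$. Also $\int\langle Z,x\rangle\,d\Pi_Y\le\mathrm{KL}(\Pi_Y\|\Pi)+\Lambda(Z)$. For any fixed $\nu$ it follows that

$$R(\Pi,\theta)\le\int\|x-\theta\|^2\,d\nu+2\,\mathrm{KL}(\nu\|\Pi)+2E\Lambda(Z).\tag{10}$$

Fix an orthogonal decomposition. For one of its subspaces $W$, write $d=\dim W$ and $r^2=G(\Theta,W)$. Call $W$ *small* if $d\le r^2$.

If $W$ is not small, the definition of $G$ gives $\delta^2H(\Theta_W,\delta)\le r^6/d$ for all $\delta\ge r$. Take minimal covers of $\Theta_W$ at the radii $\delta=r,2r,4r,\ldots$. After at most $CL$ radii a single ball suffices. The centres assigned to a point at radii $\delta$ and $2\delta$ differ by at most $3\delta$, and their difference takes at most $\exp\{2H(\Theta_W,\delta)\}$ values. Let $U$ be the convex hull of the centres at radius $r$. Summing over the radii,

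$$w(U)\le CLr^3/\sqrt d.$$

Use prior (6) with $\tau=r/\sqrt d<1$. (This density also arises in universal coding; see Mourtada (2023).) Given $\theta\in\Theta_W$, choose $u\in U$ within distance $r$ of $\theta$, and let $\nu=N(u,\tau^2I)$. Then $\int\|x-\theta\|^2d\nu\le2r^2$, and (F6) gives

$$\mathrm{KL}(\nu\|\Pi)\le w(U)/\tau\le CLr^2.$$

Completing the square shows that

$$\langle z,x\rangle-\frac{\operatorname{dist}(x,U)^2}{2\tau^2}\le\sup_{u\in U}\langle z,u\rangle+\frac{\tau^2\|z\|^2}2-\frac{\operatorname{dist}(x-\tau^2z,U)^2}{2\tau^2}.$$

Hence $E\Lambda(Z)\le w(U)+r^2/2$. The right-hand side of inequality (10) is thus at most $CLr^2$.

Let $E_0$ be the sum of the small subspaces. On $E_0^\perp$ take the product of the priors just constructed. Each of the three terms in inequality (10) is additive over the factors.

Any subspace $V$ is the orthogonal sum of $V'=V\cap E_0^\perp$ and a space of dimension at most $\dim E_0$. On the latter use the flat prior, whose risk is twice the dimension. On $V'$ use the projection of the product prior. Projection increases none of the terms in inequality (10); for the last term this follows from Jensen's inequality. Therefore

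$$\mathcal R(\Theta_V)\le CL\sum_jG(\Theta,W_j).$$

This is the upper bound in part (a). The decomposition with one subspace gives the upper bound in part (b). ∎

### A.6. A local entropy bound

**Lemma 3.** *There are universal constants $c_2,C_2>0$ with the following property. Let $K$ be a compact symmetric convex set in a space of dimension at most $N$, and suppose that $\mathcal R(K)<r^2$, where $r\ge1$. If $\delta\ge C_2r$ and $0<\tau\le c_2/\ell$, there is an orthogonal projection $P$, with kernel of dimension at most $9r^2/\tau^2$, such that*

$$\delta^2H\{P(K\cap2\delta\mathbb B),\ \delta/8\}\le C\ell^2\tau^2r^4.$$

Step 2 below is related to the affine approximation of Lipschitz functions (Bates *et al.*, 1999). Step 3 adapts the comparison of small ball probabilities and entropy due to Kuelbs and Li (1993).

*Proof.* Take a log-concave prior whose posterior risk on $K$ is at most $r^2$.

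*Step 1: removing the noise.* For $y\in K$, convexity and Gaussian integration by parts give

$$E\,\mathrm{KL}(\Pi_y\|\Pi_{y+Z})=E\Lambda_y(Z)\le E\langle Z,\nabla\Lambda_y(Z)\rangle=E\operatorname{tr}\Sigma(y+Z)\le r^2.$$

By (F2) and the triangle inequality for $W_2$, we have $\int\|x-y\|^2d\Pi_y\le(1+\sqrt2)^2r^2$. In particular,

$$\|y-m(y)\|\le3r,\qquad\operatorname{tr}\Sigma(y)\le9r^2\qquad(y\in K).\tag{11}$$

*Step 2: a point at which the posterior mean follows every small displacement.* Let $\psi(y)=-\log\int e^{-\|y-x\|^2/2}d\Pi$. Its gradient is $y-m(y)$, and its Hessian lies between 0 and $I$. Put

$$\epsilon=\tfrac1{48},\qquad h=\left\lfloor(2\epsilon^2\delta/3r)^2\right\rfloor,\qquad\rho=2\delta/h,\qquad A=h^{-1}(K\cap2\delta\mathbb B).$$

If $C_2$ is large enough, then $h\ge1$ and $\rho\le Cr^2/\delta$. Define

$$\Delta(y)=\max_{u\in A}\left[\tfrac12\{\psi(y+u)+\psi(y-u)\}-\psi(y)\right].$$

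Start a random walk at $y_0=0$. At each of $h$ steps, add a maximizing $u$ with an independent random sign. The walk stays in $K$, and $E\|y_h\|^2\le h\rho^2$. By inequalities (11),

$$\sum_{i<h}E\Delta(y_i)=E\psi(y_h)-\psi(0)\le3r\rho\sqrt h\le h\epsilon^2\rho^2.$$

So some $y\in K$ has $\Delta(y)\le\epsilon^2\rho^2$. Fix this $y$.

The function $D(u)=\psi(y+u)-\psi(y)-\langle\nabla\psi(y),u\rangle$ is non-negative and has a 1-Lipschitz gradient. Thus $\|\nabla D(u)\|^2\le2D(u)\le4\Delta(y)$ for $u\in A$. That is,

$$\|u-\{m(y+u)-m(y)\}\|\le2\epsilon\rho\qquad(u\in A).\tag{12}$$

Let $P$ project onto the span of the eigenvectors of $\Sigma(y)$ with eigenvalue at most $\tau^2$. By inequalities (11), its kernel has dimension at most $9r^2/\tau^2$. Put

$$\mathcal M=\{P(m(y+u)-m(y)):\|u\|\le\rho\},\qquad a=\ell\tau\rho/\epsilon.$$

We have $3\epsilon\rho h=\delta/8$ and $a\le C\ell\tau r^2/\delta$. In view of inequality (12), it suffices to prove that $H(\mathcal M,\epsilon\rho)\le Ca^2$.

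*Step 3: counting posterior means.* Let $\mu$ be the law of $P\{x-m(y)\}$ under $\Pi_y$. It is centred and log-concave, with covariance at most $\tau^2I$. By (F2), each point of $\mathcal M$ is the mean of a measure $\nu$ with $\mathrm{KL}(\nu\|\mu)\le\rho^2/2$. This measure is sub-Gaussian about its mean, with variance factor 1.

For a unit vector $e$ and $0<t\le c/\tau$, the entropy inequality and (F3) give

$$t\int\langle e,x\rangle\,d\nu\le\rho^2/2+C\tau^2t^2.$$

Taking $t=c\min(\rho,1)/\tau$ shows that $\mathcal M\subset C\tau(\rho+\rho^2)\mathbb B$. If $c_2$ is small and $a$ is below a small universal constant, then $\mathcal M\subset\epsilon\rho\mathbb B$ and the entropy is 0.

We may therefore assume that $a\ge c$. Since $\epsilon\rho=\epsilon^2a/(\ell\tau)$, decreasing $c_2$ ensures that $16a+3\le\epsilon\rho/32$.

Suppose that $\mathcal M$ has more than $\exp\{(16a+2)^2\}$ points at mutual distance at least $\epsilon\rho$. Choose $k$ of them, $v_1,\ldots,v_k$, so that $s=\sqrt{\log k}$ lies in $(16a+2,16a+3]$. Define the seminorm

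$$\|x\|_*=\max_{i\ne j}\frac{\langle x,v_i-v_j\rangle}{\|v_i-v_j\|}.$$

The measure with mean $v_i$ satisfies $\int\|x-v_i\|_*\,d\nu\le2s$. It therefore gives probability at least $\frac12$ to $S_i=\{x:\|x-v_i\|_*\le4s\}$. The bound on relative entropy then implies that

$$\mu(S_i)\ge e^{-\rho^2}/4.$$

By (F5), $\int\|x\|_*\,d\mu\le2\ell\tau s$. So $S_0=\{x:\|x\|_*\le4\ell\tau s\}$ has $\mu(S_0)\ge\frac12$.

Let $t=16\ell\tau s/(\epsilon\rho)$, which is at most 1. By (F1), each set $(1-t)S_0+tS_i$ has $\mu$-measure at least $e^{-t\rho^2}/4$. In the seminorm, this set lies within distance

$$4s(\ell\tau+t)\le3t\epsilon\rho/8$$

of $tv_i$, whereas the points $tv_i$ are at least $t\epsilon\rho$ apart. The $k$ sets are therefore disjoint. It follows that

$$s^2\le\log4+t\rho^2=\log4+16as,$$

which contradicts $s>16a+2$. Hence $H(\mathcal M,\epsilon\rho)\le(16a+2)^2\le Ca^2$. ∎

### A.7. The lower bounds in Theorem 3

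Let $K$ be symmetric and convex. The part of $K$ in any ball of radius $2\delta$ lies in a translate of $2(K\cap2\delta\mathbb B)$. So, for every orthogonal projection $P$,

$$H(PK,\delta)\le H(K,2\delta)+H\{P(K\cap2\delta\mathbb B),\delta/2\}.\tag{13}$$

Given $r\ge1$, define

$$\Phi(V)=\max\{\delta^2H(\Theta_V,\delta):\ \delta=2^iC_2r,\ i=0,1,\ldots\}.$$

At most $CL$ of these radii are smaller than $\operatorname{diam}\Theta$, and the others contribute 0. The volumetric bound on covering numbers gives $\Phi(V)\le e^{CL}$. By monotonicity of $H$,

$$G(\Theta,V)\le Cr^2+\{4\dim(V)\,\Phi(V)\}^{1/3}.\tag{14}$$

*Part (a).* Let $r^2=1+\sup_V\mathcal R(\Theta_V)$. Take a subspace $V$ of dimension $d$, and put $\tau^2=C_3L^2r^2/d$, where $C_3$ is a large constant. If $d\ge C_4\ell^2L^2r^2$, with $C_4=C_3/c_2^2$, then Lemma 3 applies to $\Theta_V$.

Apply it at each of the relevant radii, and let $V'\subset V$ be the orthogonal complement of all the resulting kernels. The dimension falls by at most $CLr^2/\tau^2$. Inequality (13) gives

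$$\Phi(V')\le\tfrac14\Phi(V)+C\ell^2\tau^2r^4.$$

Repeat this with $\Theta_{V'}$ in place of $\Theta_V$, keeping the same $\tau$. After $CL$ rounds the contribution of the initial value of $\Phi$ is below $1/N$. The total loss of dimension is at most $CL^2r^2/\tau^2$, which is at most $d/2$ if $C_3$ is large enough. We obtain $W\subset V$ with

$$\dim W\ge d/2,\qquad\Phi(W)\le C\ell^2L^2r^6/d.$$

By inequality (14), $G(\Theta,W)\le CL^Cr^2$.

Start with $V=\mathbb R^N$, remove $W$, and continue in its orthogonal complement. After at most $CL$ removals, the remaining space has dimension less than $C_4\ell^2L^2r^2$. Its value of $G$ is at most 1 plus that dimension. The resulting decomposition has $\sum_jG(\Theta,W_j)\le CL^Cr^2$.

*Part (b).* Let $r^2=1+\mathcal R(\Theta)$ and $\tau^2=18r^2/N$. If $\tau>c_2/\ell$, then $N\le C\ell^2r^2$ and the result is immediate. Otherwise, for each radius $\delta$, Lemma 3 gives a projection $P$ of rank at least $N/2$.

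Average $gPg^{\mathsf T}$ over the compact symmetry group of $\Theta$. The eigenspaces of the average are invariant, so it is a multiple of $I$, and the multiple is at least $\frac12$. By the matrix Chernoff inequality (Tropp, 2012), there are at most $CL$ conjugates of $P$ whose average is at least $I/4$.

The bound of Lemma 3 holds for each conjugate. Intersect the inverse images of the corresponding covers. Two points in the same cell are within $\delta/4$ in each projection, and hence within $\delta/2$ of each other. Therefore

$$\delta^2H(\Theta\cap2\delta\mathbb B,\delta/2)\le CL\ell^2r^6/N.$$

Inequality (13) with $P=I$ now gives $\Phi(\mathbb R^N)\le\frac14\Phi(\mathbb R^N)+CL\ell^2r^6/N$. Inequality (14) completes the proof. ∎

### A.8. Proofs of the corollaries

*Corollary 1.* Both classes are solid. Put $\pi_j=K_j2^{-j}\asymp2^{-\beta j}$ and $a_j^2=n2^{-\alpha j}$.

For the upper bound on the sparse class, use at level $j$ the better of $\lambda=\infty$ and $\lambda^2=\pi_j^{-1/(\kappa+1)}$.

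For the lower bound on the tree class, note that $K_0=1$ and $K_{j+1}\le2K_j$. So there is a rooted subtree with exactly $K_j$ nodes at each level. Put $\theta_{jk}=a_j$ on this subtree and 0 elsewhere, and apply a uniformly random automorphism of the dyadic tree. Each coefficient at level $j$ then equals $a_j$ with probability $\pi_j$.

By Theorem 2 and expression (5), both bounds are of order

$$n^{-1}\sum_{j<J}2^j\min\{\pi_ja_j^2,\ \pi_j^{\kappa/(\kappa+1)}\}.$$

The terms increase geometrically until $2^{j\{\alpha+\beta/(\kappa+1)\}}\asymp n$ and then decrease geometrically. This gives the stated rate. ∎

*Corollary 2.* Level $j$ is an $\ell^p$-ball of radius $A=\sqrt n\,2^{-js'}$ in dimension $d=2^j$. Define $\lambda_*$ by $\lambda_*^{2\kappa+2-p}=d/A^p$. We claim that the log-concave minimax risk of this ball is of order

$$\begin{cases}d,&\lambda_*\le1,\\ d\lambda_*^{-2\kappa},&1<\lambda_*\le A,\\ A^2,&\lambda_*>\max(1,A).\end{cases}$$

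For the upper bounds, take $\lambda=1$, $\lambda_*$ and $\infty$ respectively. In the middle case use $\min(\theta^2,\lambda^2)\le|\theta|^p\lambda^{2-p}$. For the lower bounds, apply Theorem 2 and expression (5) to randomly placed entries. Take, respectively, $d$ entries equal to 1, $\lfloor(A/\lambda_*)^p\rfloor$ entries equal to $\lambda_*$, and one entry equal to $A$.

As $j$ increases, these values first increase geometrically to $n^{1/(2s+1)}$. They then change geometrically to $n^{1/\{2(1+\kappa)s'+1\}}$, with a ratio different from 1 because $s\ne(1+\kappa)s'$. Finally they decrease geometrically. Their sum and their maximum are therefore both of order $n^{1/(2t+1)}$.

The Besov ball contains each single-level ball and is contained in their product. The result follows. ∎

## References

Abramovich, F., Sapatinas, T. and Silverman, B. W. (1998) Wavelet thresholding via a Bayesian approach. *J. R. Statist. Soc.* B, **60**, 725–749.

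Agapiou, S., Dashti, M. and Helin, T. (2021) Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli*, **27**, 1616–1642.

Agapiou, S. and Savva, A. (2024) Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli*, **30**; arXiv:2209.06045.

Agapiou, S. and Wang, S. (2024) Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, **30**; arXiv:2112.05679.

Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D. and Schechtman, G. (1999) Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, **9**, 1092–1127.

Bobkov, S. G. (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, **27**, 1903–1921.

Bobkov, S. G. and Ledoux, M. (2000) From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, **10**, 1028–1052.

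Borell, C. (1975) Convex set functions in $d$-space. *Period. Math. Hung.*, **6**, 111–136.

Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, **22**, 366–389.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015) Bayesian linear regression with sparse priors. *Ann. Statist.*, **43**, 1986–2018.

Crouse, M., Nowak, R. and Baraniuk, R. (1998) Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.*, **46**, 886–902.

Dolera, E., Favaro, S. and Giordano, M. (2024) On strong posterior contraction rates for Besov–Laplace priors in the white noise model. arXiv:2411.06981, revised version.

Donoho, D. L. and Johnstone, I. M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Donoho, D. L. and Johnstone, I. M. (1998) Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

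Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Eldan, R. and Lehec, J. (2014) Bounding the norm of a log-concave vector via thin-shell estimates. *Lect. Notes Math.*, **2116**, 107–122.

Fan, K. (1953) Minimax theorems. *Proc. Natn. Acad. Sci. USA*, **39**, 42–47.

Fradelizi, M. and Meyer, M. (2008) Increasing functions and inverse Santaló inequality for unconditional functions. *Positivity*, **12**, 407–420.

Klartag, B. (2006) On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, **16**, 1274–1290.

Klartag, B. and Lehec, J. (2022) Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geom. Funct. Anal.*, **32**, 1134–1159.

Klartag, B. and Milman, V. D. (2005) Geometry of log-concave functions and measures. *Geom. Dedicata*, **112**, 169–182.

Kuelbs, J. and Li, W. V. (1993) Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, **116**, 133–157.

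Lassas, M., Saksman, E. and Siltanen, S. (2009) Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging*, **3**, 87–122.

McMullen, P. (1991) Inequalities between intrinsic volumes. *Monatsh. Math.*, **111**, 47–53.

Mourtada, J. (2023) Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Vitale, R. A. (1996) The Wills functional and Gaussian processes. *Ann. Probab.*, **24**, 2172–2178.

Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

Zhang, T. (2006) From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.
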